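# A single effective step size for unconditionally stable stationary splitting schemes, with application to equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Glowinski–Le Tallec method uses two step sizes in one iteration, and alternating direction methods use many. In this paper, we ask what can be gained in this way by a method that must converge for all monotone problems. We consider every stationary scheme built from forward steps, backward steps and fixed linear combinations, with any finite memory. We assume that the scheme solves all strongly monotone affine problems, with a limit state independent of the starting point, and that it evaluates one of the two operators $n$ times per iteration. We prove that there is one step size $\gamma$ such that, on every pair of monotone matrices, the Peaceman–Rachford method with step size $\gamma$ has a relaxation time at most $n$ times that of the scheme. Here the relaxation time is a spectral sum which measures the slow modes, and the factor $n$ is sharp. Moreover, if $L\ge4\delta>0$, the scheme has spectral radius at least $\exp(-24n\sqrt{\delta/L})$ on some scalar problem with coefficients in $[\delta,L]$. So none of these schemes has the logarithmic complexity known from the commutative alternating direction theory. Finally, we prove the same comparison for projection schemes that are only required to converge on affine equilibrium problems.

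**Keywords** Maximal monotone operator · Glowinski–Le Tallec splitting method · Peaceman–Rachford method · Unconditional stability · Equilibrium problem

## 1 Introduction

Many optimization problems, variational inequalities and equilibrium problems can be written as

$$(P)\qquad \text{Find } x^*\in H \quad\text{such that}\quad 0\in Ax^*+Bx^*,$$

where $A$ and $B$ are maximal monotone operators on a Hilbert space $H$. The Peaceman–Rachford and Douglas–Rachford methods [11,16] treat $A$ and $B$ separately. They use a single step size, and they are slow when it does not match the scale of the problem.

A natural remedy is to combine several step sizes. The Glowinski–Le Tallec method [5,7],

$$x^{k+1}=J_{\lambda_1A}(I-\lambda_1B)J_{\lambda_2B}(I-\lambda_2A)J_{\lambda_1A}(I-\lambda_1B)x^k, \tag{1.1}$$

uses two of them. Vuong and Strodiot [20] proved its linear convergence for a range of parameters when $B$ is co-coercive and strongly monotone. In their tests on equilibrium problems, the number of iterations often dropped markedly as $\lambda_2$ increased. For commuting symmetric matrices with spectra in $[\delta,L]$, a cycle of Peaceman–Rachford steps with different step sizes even reduces the cost from order $\sqrt{L/\delta}$ to order $\log(L/\delta)$ [16,21]. However, these gains rest on additional assumptions. The role of commutativity was identified by Birkhoff and Varga [3], and the noncommutative results of [17,22] tie the parameters to the matrices. This raises the following question: can more stages, more memory or better coefficients keep the benefit of several step sizes in a method that converges for all monotone problems?

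The closest result is due to Ryu [19]. He proved that Douglas–Rachford is the only unconditionally convergent resolvent splitting that stores one vector and is frugal, that is, evaluates each resolvent once. Frugal schemes with more memory or more operators are studied in [1,12,14], and a control-theoretic approach to algorithms with memory can be found in [13]. Two different step sizes become possible in a frugal scheme for subdifferentials [15] and for co-coercive operators [4]. Ryu's theorem does not apply to a scheme which, like (1.1), returns to the same operator several times. Worst-case lower bounds such as [2,23] do not settle the question either. They produce some hard problem for each method, and leave open that the method is much faster on problems such as the commuting ones.

We give a negative answer for all stationary schemes with fixed coefficients which satisfy the stability, consistency and nondegeneracy conditions of Definition 2.2. To such a scheme, with iteration matrix $T$ and $n$ evaluations of one of the operators, we attach a step size $\gamma$ and a number $0<\kappa\le n$ such that

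$$\sum_{\omega\in\operatorname{spec}R_\gamma(A,B)}\frac{1-|\omega|^2}{|1-\omega|^2}\ \le\ \kappa\sum_{\zeta\in\operatorname{spec}T(A,B)}\frac{1-|\zeta|^2}{|1-\zeta|^2} \tag{1.2}$$

for **every** pair of monotone matrices. Here $R_\gamma$ is the Peaceman–Rachford matrix, and $\gamma$ depends neither on the problem nor on its dimension. The two sides of (1.2) are asymptotically equal near generic singular problems of large enough dimension, so $\gamma$ is the effective step size of the scheme. The comparison concerns linear problems, and all our rates refer to the state of the iteration. Adaptive step size rules are not covered.

The main step of the proof is a rigidity property. Near a problem with $(A+B)u=0$, the trace of $(I-T)^{-1}$ has a pole, and stability forces its residue to be, generically, a fixed combination of $\|u\|^2$ and $\|Bu\|^2$. The other ingredients have classical sources. The growth estimate is the one behind Bernstein's inequality, used for time stepping methods in [9]. The removal of boundary poles is the idea of Julia's lemma. Factoring determinants in all matrix sizes is familiar from noncommutative algebra [8].

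In Sect. 2, we define the class of schemes and prove some preliminary lemmas. Inequality (1.2) and its consequences for convergence rates are established in Sect. 3. Equilibrium problems and the Glowinski–Le Tallec method are treated in Sect. 4, and the last section contains some concluding remarks.

## 2 Preliminaries

For $\lambda>0$, we write $J_{\lambda A}=(I+\lambda A)^{-1}$. The spectral radius of a matrix is denoted $\rho$, and eigenvalues are counted with algebraic multiplicity.

**Definition 2.1** A *splitting scheme* with memory $d$ is an iteration $w^k\mapsto w^{k+1}$ on $H^d$ consisting of a fixed finite list of evaluations. Each evaluation applies $A$, $B$, $J_{\lambda A}$ or $J_{\lambda B}$, with its own $\lambda>0$, to a linear combination of the components of $w^k$ and the results of the previous evaluations. The components of $w^{k+1}$ and the output $x^k$ are also such combinations. All coefficients and step sizes are real numbers independent of $k$, $H$, $A$ and $B$. We denote by $n$ the smaller of the numbers of evaluations involving $A$ and involving $B$.

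The definition covers (1.1), methods with constant relaxation or inertia, and methods with periodic parameters, a period being counted as one iteration.

A complex matrix $A$ is *monotone* if $A+A^*$ is positive semidefinite, and *strictly monotone* if $A+A^*$ is positive definite. A *linear problem* of size $N$ is a pair $X=(A,B)$ of monotone matrices of order $N$. It is an instance of $(P)$ in $H=\mathbb R^{2N}$. On such a problem the scheme reads $w^{k+1}=T(X)w^k$. The blocks of the matrix $T(X)$, of order $dN$, are noncommutative polynomials with real coefficients in $A$, $B$ and their resolvents. Thus $T(X)$ is defined for every pair of matrices for which these resolvents exist. Its spectrum is invariant under simultaneous similarity of $A$ and $B$, and $T(X\oplus Y)$ is similar to $T(X)\oplus T(Y)$.

**Definition 2.2** A splitting scheme is *admissible* if

- (H1) $\rho(T(X))\le1$ for every linear problem $X$ (unconditional stability);
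- (H2) $1$ is an eigenvalue of $T(X)$ for every linear problem with $A+B$ singular;
- (H3) $1$ is not an eigenvalue of $T(X)$ for at least one linear problem of size one.

**Lemma 2.1** *Suppose that, whenever $H$ is finite dimensional, $A$ is linear and monotone, and $B$ is affine and strongly monotone, the sequence $\{w^k\}$ has a limit independent of $w^0$ and $\{x^k\}$ converges to the solution of (P). Then the scheme is admissible.*

*Proof* We have $\rho(T(A,B))<1$ when $B$ is strictly monotone. This gives (H3) and, by continuity, (H1). Now let $(A+B)u=0$ with $u\ne0$, and replace $B$ by $x\mapsto Bx+\varepsilon x-u$. The solution is $u/\varepsilon$. If $I-T(A,B)$ were invertible, the fixed point of the scheme, and hence its output, would stay bounded as $\varepsilon\downarrow0$. This proves (H2). □

**Definition 2.3** The *relaxation time* of a matrix $T$ with $\rho(T)\le1$ is

$$\tau(T)=\sum_{\zeta\in\operatorname{spec}T}\frac{1-|\zeta|^2}{|1-\zeta|^2}=\operatorname{Re}\operatorname{tr}\,(I+T)(I-T)^{-1},$$

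with $\tau(T)=+\infty$ if $1$ is an eigenvalue.

An eigenvalue with $|\zeta|<1$ contributes $1+2\sum_{k\ge1}\operatorname{Re}\zeta^k$, as in the integrated autocorrelation time of a Markov chain. For real $\zeta$ close to $1$, this is about twice the number of iterations needed to divide that mode by $e$. The relaxation time is additive under direct sums. If $T$ has order $D$, then

$$\tau(T)\le \frac{2D}{1-\rho(T)}. \tag{2.1}$$

So a large relaxation time implies slow convergence. The converse can fail for oscillating modes.

For $\gamma>0$, put $Q_A=2J_{\gamma A}-I$ and $Q_B=2J_{\gamma B}-I$. The Peaceman–Rachford matrix is $R_\gamma=Q_BQ_A$, and the Douglas–Rachford matrix is $(I+R_\gamma)/2$. We have

$$(I+\gamma B)(I-R_\gamma)(I+\gamma A)=2\gamma(A+B),\qquad (I+\gamma B)(I+R_\gamma)(I+\gamma A)=2(I+\gamma^2BA),$$

and therefore

$$F_\gamma(X):=\operatorname{tr}\,(I+R_\gamma)(I-R_\gamma)^{-1}=\operatorname{tr}\,(A+B)^{-1}(\gamma^{-1}I+\gamma BA). \tag{2.2}$$

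We use three classical facts. In the first two, $T(z)$ is a holomorphic matrix function.

- If an eigenvalue $\zeta(z)$ tends to $1$ as $z\to0$ and is not identically $1$, then $1-\zeta(z)=cz^\nu(1+o(1))$ with $c\ne0$ and $\nu>0$ rational. Every determination of $z^\nu$ occurs among the eigenvalues [10, Chap. II].
- The function $\log\rho(T(z))$ is subharmonic (Vesentini's theorem, see [18]).
- A harmonic function on the unit disc which is bounded below, and has nonnegative lower limit at all but finitely many boundary points, is nonnegative (Lindelöf's principle, see [18]).

**Lemma 2.2** *Let $T(z)$ be holomorphic near $0$, and let $\zeta(z)$ be an eigenvalue which tends to $1$ as $z\to0$ and is not identically $1$.*

*(a) If $\rho(T(z))\le1$ for all small $z$ with $\operatorname{Re}z\ge0$, then $\zeta(z)=1-cz+o(|z|)$ with $c>0$.*

*(b) If $T(z)=\sum_{|j|\le n}T_je^{ijz}$ and $\rho(T(z))\le1$ for all real $z$, then $|1-\zeta(z)|\le n|z|+o(|z|)$.*

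*Proof* (a) We must have $\operatorname{Re}(cz^\nu)\ge0$ for $\operatorname{Re}z\ge0$ and for every determination of $z^\nu$. If $\nu$ is not an integer, the determinations add up to zero. Then all these real parts vanish, which is impossible. So $\nu$ is an integer, and the inequality forces $\nu=1$ and $c>0$.

(b) The matrix $e^{inz}T(z)$ is a polynomial in $e^{iz}$, and $e^{-inz}T(z)$ is a polynomial in $e^{-iz}$. The maximum principle for $\log\rho$ gives $\rho(T(z))\le e^{n|\operatorname{Im}z|}$. Letting $z\to0$ along a ray on which a determination of $cz^\nu$ is negative, we obtain $|c||z|^\nu\le n|z|+o(|z|)$. □

**Lemma 2.3** *Let $T(s)$ be holomorphic with $\rho(T(s))\le1$ for $\operatorname{Re}s>0$. Suppose that $\rho(T(i+\varepsilon))\ge1-c\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$. Then $\max_{1/2\le s\le2}\rho(T(s))\ge e^{-3c}$.*

*Proof* The function $v=-\log\rho(T)$ is superharmonic and nonnegative. Suppose that $v\ge v_0>0$ on $[1/2,2]$. Let $\mu$ be the arcsine distribution on this segment, for which $\int\log|s-x|\,d\mu(x)=\log(3/8)$ at every point $s$ of the segment. The function

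$$g(s)=\int\log\left|\frac{s+x}{s-x}\right|d\mu(x)$$

is continuous on the closed right half-plane and harmonic off the segment. It vanishes on the imaginary axis and at infinity, and on the segment it is at most $\log(32/3)<12/5$. Hence $v\ge\frac5{12}v_0g$ by the minimum principle. On the other hand,

$$g(i+\varepsilon)=\varepsilon\int\frac{2x}{1+x^2}\,d\mu(x)+o(\varepsilon)\ge\frac45\,\varepsilon+o(\varepsilon).$$

Since $v(i+\varepsilon)\le c\varepsilon+o(\varepsilon)$, we obtain $v_0\le3c$. □

## 3 Comparison with the Peaceman–Rachford method

In this section we fix an admissible scheme and study the rational function

$$F(X)=\operatorname{tr}\,(I+T(X))(I-T(X))^{-1}$$

near the zeros of $\Delta(X)=\det(A+B)$. In view of Example 3, we also fix $\ell\in(0,+\infty]$. Up to the end of Proposition 3.1, all linear problems satisfy $\|A\|,\|B\|<\ell$, and (H1) is used only for such problems.

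We call a linear problem *critical* if the kernel of $A+B$ has dimension one. Let $u$ be a unit vector of this kernel. The nonnegative numbers $\operatorname{Re}u^*Au$ and $\operatorname{Re}u^*Bu$ add up to zero, so $A+A^*$ and $B+B^*$ annihilate $u$. In an orthonormal basis starting with $u$, we thus have

$$A=\begin{pmatrix}-it&b^*\\-b&A'\end{pmatrix},\qquad B=\begin{pmatrix}it&-b^*\\b&B'\end{pmatrix}, \tag{3.1}$$

where $t\in\mathbb R$, the matrices $A'$ and $B'$ are monotone, and $K=A'+B'$ is invertible. Conversely, every pair of this form is critical. We put

$$m=\|Bu\|^2=t^2+\|b\|^2.$$

Let $\mathcal R_N$ be the ring of functions of two matrices of order $N$ obtained by dividing a polynomial in their entries by a product of the determinants $\det(I+\lambda A)$ and $\det(I+\lambda B)$ that occur in the scheme. The entries of $T$ belong to $\mathcal R_N$. Since the determinant is an irreducible polynomial, $\Delta$ is prime in $\mathcal R_N$.

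**Lemma 3.1** *Let $q\in\mathcal R_N$ be invariant under simultaneous similarity. If $q$ vanishes on a nonempty relatively open set of critical problems, then $\Delta$ divides $q$.*

*Proof* The denominators are invariant, so we may assume that $q$ is a polynomial. We can move $A'$ and $B'$ slightly to make them strictly monotone. Hence $q$ vanishes on the pairs (3.1) for all $(t,b,A',B')$ in an open set, with $t$ real and the other entries complex. A polynomial in $t,b,\bar b,A',B'$ with this property also vanishes when $t$, $b$ and $\bar b$ are replaced by independent complex variables. So $q=0$ whenever the first row and the first column of $A+B$ are zero. By invariance, $q=0$ whenever $0$ is a simple eigenvalue of $A+B$. Such pairs are dense in $\{\Delta=0\}$, and the conclusion follows from the Nullstellensatz. □

The function $p_N=\det(I-T)\in\mathcal R_N$ is multiplicative under direct sums, so it is not identically zero by (H3). By (H2) and Lemma 3.1, we can write

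$$p_N=\Delta^{r_N}G_N,\qquad r_N\ge1,$$

where $\Delta$ does not divide $G_N$. We call a critical problem *generic* if $G_N(X)\ne0$. By Lemma 3.1, generic problems form an open dense subset of the critical problems.

If $Y$ is the problem in (H3), the identity $p_{N+1}(X\oplus Y)=p_N(X)p_1(Y)$ shows that $r_{N+1}\le r_N$. Hence there exist $r\ge1$ and $\bar N\ge2$ such that $r_N=r$ for all $N\ge\bar N$. Consequently,

$$G_{N_1+N_2}(X_1\oplus X_2)=G_{N_1}(X_1)\,G_{N_2}(X_2)\qquad\text{for }N_1,N_2\ge\bar N. \tag{3.2}$$

**Lemma 3.2** *The function $G_N\Delta F$ belongs to $\mathcal R_N$. If $X$ is a generic critical problem of size $N$, then the eigenvalue $1$ of $T(X)$ has multiplicity $r_N$, and the residue*

$$E(X):=\frac{(\Delta F)(X)}{\det K}$$

*is a positive real number satisfying $nE(X)\ge2r_N\|b\|$.*

*Proof* Let $X$ be generic and put $X_z=(A,B+zuu^*)$. This pair is monotone for $\operatorname{Re}z\ge0$, and $\Delta(X_z)=z\det K$. So $p_N(X_z)$ has a zero of order exactly $r_N$ at $z=0$. By Lemma 2.2(a), the eigenvalues tending to $1$ have the form $1-c_jz+o(|z|)$ with $c_j>0$. There are therefore exactly $r_N$ of them, and

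$$\lim_{z\to0}zF(X_z)=\sum_j\frac2{c_j},\qquad (\det K)^{r_N}G_N(X)=\pi_0\prod_jc_j. \tag{3.3}$$

Here $\pi_0\ne0$ is the product of $1-\zeta$ over the other eigenvalues of $T(X)$.

Since $p_NF\in\mathcal R_N$, we can write $G_NF=\Delta^{-j}q$, where $j$ is an integer and $q\in\mathcal R_N$ is invariant and not divisible by $\Delta$. By Lemma 3.1, $q(X)\ne0$ for some generic $X$, and then (3.3) gives $j=1$. This proves the first assertion. It also shows that $E(X)=\sum_j2/c_j>0$ for every generic $X$.

For the last inequality, we may assume that $b\ne0$, and we regard $b$ as a vector orthogonal to $u$. Let $\Pi$ be the orthogonal projection onto the line spanned by $u+b/\|b\|$, and set

$$B_z=e^{iz\Pi}Be^{-iz\Pi},\qquad\text{where } e^{iz\Pi}=I-\Pi+e^{iz}\Pi.$$

The matrix $B_z$ is monotone for real $z$. Moreover, $B_z$ and its resolvents are trigonometric polynomials of degree at most one. If $n$ is the number of evaluations of $B$, then $T(A,B_z)$ has degree at most $n$. Otherwise the same holds for the similar matrix $T(e^{-iz\Pi}Ae^{iz\Pi},B)$. In both cases Lemma 2.2(b) gives

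$$|p_N(A,B_z)|\le|\pi_0|\,(n|z|)^{r_N}+o(|z|^{r_N}).$$

Since $B^*u=-Bu$, we also have

$$\frac{d}{dz}\,u^*B_zu\,\Big|_{z=0}=2i\operatorname{Re}(u^*\Pi Bu)=i\|b\|.$$

So $\Delta(A,B_z)=i\|b\|z\det K+O(z^2)$, and by (3.3),

$$|p_N(A,B_z)|=|\pi_0|\,(\|b\||z|)^{r_N}\prod_jc_j+o(|z|^{r_N}).$$

Hence the geometric mean of the $c_j$ is at most $n/\|b\|$. The inequality between the arithmetic and geometric means, applied to the numbers $1/c_j$, completes the proof. □

A priori, $E$ may depend on all the entries of $A$ and $B$. The next proposition shows that stability leaves only two free parameters.

**Proposition 3.1** *There exist real numbers $\alpha$ and $\beta$ such that*

$$E(X)=\alpha+\beta\|Bu\|^2$$

*for every generic critical problem $X$ of size $N\ge\bar N$.*

*Proof* *Step 1: In each size, $E$ depends only on $(t,m)$.* Write a generic problem in the form (3.1) and fix $t$ and $b$. By Lemma 3.2, $E$ is a rational function of the complex matrices $A'$ and $B'$. It is real on the nonempty open set where $A'$ and $B'$ are strictly monotone, the bound $\ell$ is respected and $G_N\ne0$. A rational function which is real on an open set is constant. Two critical problems of the same size with the same $(t,m)$ have the same $t$ and $b$ in suitable orthonormal bases. Hence $E(X)=E_N(t,m)$ for some function $E_N$.

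Consider the open convex set $\Omega=\{(t,m): t^2<m<\ell^2\}$. Each of its points is attained by a critical problem, for example with $A'=(it+\varepsilon)I$, $B'=(-it+\varepsilon)I$ and $\varepsilon>0$ small. The points attained by generic problems of size $N$ form an open dense subset $\Omega_N$ of $\Omega$, and $E_N$ is continuous on $\Omega_N$.

*Step 2: Mixing two problems.* For $j=1,2$, let $X_j$ be a generic critical problem of size $N_j\ge\bar N$, with kernel vector $u_j$, parameters $\xi_j=(t_j,m_j)\in\Omega$ and residue $e_j$. Write $X_1\oplus X_2=(A,B)$, and let $U$ be the matrix with columns $u_1\oplus0$ and $0\oplus u_2$. For a complex matrix $M$ of order two, put

$$Y_M=(A,\ B+UMU^*).$$

Then $\Delta(Y_M)$ is a nonzero constant times $\det M$. By (3.2), $G_{N_1+N_2}(Y_M)\ne0$ for small $M$. So Lemma 3.2 gives

$$F(Y_M)=\frac{g(M)}{\det M}$$

with $g$ holomorphic near $0$.

For diagonal $M$, the problem $Y_M$ is a direct sum, and $F(Y_M)=e_1/M_{11}+e_2/M_{22}+O(1)$. Conjugation by $I\oplus(-I)$ changes the signs of $M_{12}$ and $M_{21}$ and leaves $g$ unchanged. So $g$ has no linear term in these two entries, and

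$$g(M)=e_1M_{22}+e_2M_{11}+O(\|M\|^2).$$

Let $\theta\in[0,1]$, $v=(\sqrt\theta,\sqrt{1-\theta})^T$ and $v_\perp=(-\sqrt{1-\theta},\sqrt\theta)^T$. For small $\varepsilon>0$ and $M=\varepsilon v_\perp v_\perp^T$, the problem $Y_M$ is critical and generic. Its kernel vector is $Uv$, and its parameters are $\theta\xi_1+(1-\theta)\xi_2$, independently of $\varepsilon$. Since $\det(M+zvv^T)=\varepsilon z$, its residue is

$$g(M)/\varepsilon=\theta e_1+(1-\theta)e_2+O(\varepsilon).$$

By Step 1, this residue does not depend on $\varepsilon$. Therefore

$$E_{N_1+N_2}\big(\theta\xi_1+(1-\theta)\xi_2\big)=\theta E_{N_1}(\xi_1)+(1-\theta)E_{N_2}(\xi_2). \tag{3.4}$$

*Step 3: Conclusion.* Take $N_1=N_2=N$. Every point of $\Omega$ lies on a segment with endpoints in $\Omega_N$, so $\Omega_{2N}=\Omega$. By (3.4), the continuous function $E_{2N}$ extends $E_N$ and is affine on all these segments. Hence it is affine on $\Omega$. The cases $\theta=0$ and $\theta=1$ of (3.4) show that this affine function does not depend on $N\ge\bar N$.

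Complex conjugation of $X$ changes $t$ into $-t$ and preserves $E$, because the scheme has real coefficients. So the coefficient of $t$ is zero. The case $b=0$ follows by continuity. □

From now on we take $\ell=+\infty$. We can now prove our main result.

**Theorem 3.1** *For every admissible splitting scheme there exist a step size $\gamma>0$ and a number $0<\kappa\le n$ with the following properties.*

*(a) For every linear problem $X$, of any size,*

$$\tau(R_\gamma(X))\le\kappa\,\tau(T(X)).$$

*(b) For every generic critical problem $(A,B)$ of size at least $\bar N$,*

$$\lim_{\varepsilon\downarrow0}\frac{\tau(R_\gamma(A,B+\varepsilon I))}{\tau(T(A,B+\varepsilon I))}=\kappa.$$

*The pair $(\gamma,\kappa)$ is uniquely determined by (b).*

*Proof* *Step 1: The constants.* By Lemma 3.2 and Proposition 3.1, we have $n(\alpha+\beta m)\ge2r\sqrt{m-t^2}$ on a dense subset of $\Omega$. Hence

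$$n(\alpha+\beta m)\ge2r\sqrt m\qquad\text{for all }m>0.$$

Small and large values of $m$ show that $\alpha>0$ and $\beta>0$. The value $m=\alpha/\beta$ gives $n\sqrt{\alpha\beta}\ge r$. We define $\gamma=\sqrt{\beta/\alpha}$ and $\kappa=1/\sqrt{\alpha\beta}$, so that

$$\kappa E(X)=\gamma^{-1}+\gamma m,\qquad r\kappa\le n. \tag{3.5}$$

By (2.2) and (3.1), the residue of $F_\gamma$ at a critical problem is

$$\frac{(\Delta F_\gamma)(X)}{\det K}=u^*(\gamma^{-1}I+\gamma BA)u=\gamma^{-1}+\gamma m.$$

Since $\Delta(A,B+\varepsilon I)=\varepsilon\det K+O(\varepsilon^2)$, this proves (b). Conversely, (b) determines $1/(\kappa\gamma)=\alpha$ and $\gamma/\kappa=\beta$, which gives uniqueness.

*Step 2: Removing the pole.* Let $N\ge\bar N$ and put $h=\kappa F-F_\gamma$. The invariant function $G_N\Delta h\in\mathcal R_N$ vanishes at all generic critical problems. By Lemma 3.1, $G_Nh\in\mathcal R_N$. In particular, $h$ is holomorphic near every generic critical problem.

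We now use $(Q_A,Q_B)$ as coordinates. This change of variables is birational, and it is biholomorphic near every linear problem. It maps the pairs of strictly monotone matrices onto

$$\mathcal B=\{(Q_A,Q_B):\|Q_A\|<1,\ \|Q_B\|<1\}.$$

The function $F_\gamma$ is holomorphic outside the hypersurface $\mathcal S=\{\det(I-Q_BQ_A)=0\}$, which does not meet $\mathcal B$.

The polynomial $\det(I-Q_BQ_A)$ is irreducible. Indeed, it is irreducible in $Q_B$ for every invertible $Q_A$. So in any factorization one factor depends only on $Q_A$, and this factor divides the value $1$ taken at $Q_B=0$. The rational function $h$ is holomorphic at some points of $\mathcal S$. Therefore the set $\mathcal S_0$ of points of $\mathcal S$ where $h$ is not holomorphic is algebraic of codimension at least two.

*Step 3: The minimum principle.* Let $X$ be a pair of strictly monotone matrices of order $N$ with $p_N(X)\ne0$. There is a Möbius automorphism $\varphi$ of $\mathcal B$ which sends $0$ to the point representing $X$. It is birational, is biholomorphic near the closure of $\mathcal B$, and preserves the pairs of unitary matrices [6].

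The complex lines through $0$ which meet $\varphi^{-1}(\mathcal S_0)$ lie in an algebraic set of codimension at least one. No nonzero polynomial vanishes on all pairs of unitary matrices. So there is such a pair $W$ for which the disc

$$\omega\mapsto\varphi(\omega W),\qquad|\omega|\le1,$$

avoids $\mathcal S_0$. We restrict $F$, $F_\gamma$ and $h$ to this disc. They become rational functions of $\omega$, finite at $0$.

By (H1), $\operatorname{Re}F\ge0$ in the open disc outside a finite set, so $F$ has no pole there. Neither has $F_\gamma$, and thus $\operatorname{Re}h$ is harmonic in the open disc. On the unit circle, $R_\gamma$ is unitary. So $\operatorname{Re}F_\gamma=0$ and $\operatorname{Re}h\ge0$ at all but finitely many points of the circle.

At each point of the circle, either $h$ or $F_\gamma$ is holomorphic, because the disc avoids $\mathcal S_0$. Since $\operatorname{Re}h\ge-\operatorname{Re}F_\gamma$ in the open disc, $\operatorname{Re}h$ is bounded below near that point in both cases. By compactness it is bounded below on the disc. Lindelöf's principle gives $\operatorname{Re}h\ge0$ at $\omega=0$, which is (a) for $X$.

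By continuity, (a) holds for every linear problem of size $N\ge\bar N$ with $p_N(X)\ne0$, since then $\Delta(X)\ne0$ as well. If $p_N(X)=0$, the right-hand side is infinite. Finally, for a problem of smaller size, we apply (a) to the direct sum of $\bar N$ copies of it. □

*Remark 3.1* The scheme $T=R_\gamma^n$ is admissible and has $E=(\gamma^{-1}+\gamma m)/n$. If $\tau(R_{\gamma'})\le c\,\tau(T)$ on all linear problems, then comparing residues gives $c\ge n\max\{\gamma/\gamma',\gamma'/\gamma\}$. So the bound $\kappa\le n$ cannot be improved. □

*Remark 3.2* Lemma 3.2 in size one gives $r\le r_1\le d$. When $r=1$, for example when the scheme stores one vector, it has a single eigenvalue $\zeta(\varepsilon)$ near $1$ in the situation of Theorem 3.1(b). Then $\zeta(\varepsilon)=\omega(\varepsilon)^\kappa+o(\varepsilon)$, where $\omega(\varepsilon)$ is the corresponding eigenvalue of $R_\gamma$. On the slow mode, one iteration acts to first order as $\kappa$ Peaceman–Rachford steps with step size $\gamma$, whatever step sizes appear in the scheme. □

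We now turn to spectral radii. The first consequence concerns the problems for which cycles of step sizes were designed.

**Corollary 3.1** *Consider an admissible scheme with memory $d$, and let $\gamma$ be given by Theorem 3.1. For all commuting symmetric positive semidefinite matrices $A$ and $B$ with $A+B$ invertible,*

$$1-\rho(T(A,B))\le(1+2nd)\left[1-\rho\left(\tfrac12\big(I+R_\gamma(A,B)\big)\right)\right].$$

*Proof* The problem is a direct sum of scalar problems. Choose one on which the Douglas–Rachford eigenvalue $\zeta\in(0,1)$ is largest. On it, Theorem 3.1 and (2.1) give

$$\frac1{1-\zeta}=1+\tau(R_\gamma)\le1+\frac{2nd}{1-\rho(T(A,B))}\le\frac{1+2nd}{1-\rho(T(A,B))}.\qquad\square$$

The next bound does not involve the memory. It shows that a scheme can be efficient only at scales near $1/\gamma$.

**Theorem 3.2** *Consider an admissible scheme, and let $\gamma$ be given by Theorem 3.1. For every $a>0$, the scalar problems $(as,a/s)$ satisfy*

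$$\max_{1/2\le s\le2}\rho\big(T(as,a/s)\big)\ge\exp\left(-\frac{12\,n\,\gamma a}{1+\gamma^2a^2}\right). \tag{3.6}$$

*In particular, if $L\ge4\delta>0$, there exist $a_1,a_2\in[\delta,L]$ such that*

$$\rho(T(a_1,a_2))\ge\exp\big(-24\,n\sqrt{\delta/L}\,\big).$$

*Proof* Let $(A,B)$ be a generic critical problem of size $\bar N$, with residue $E$, and put

$$X(s)=\big(A+a(s-i)I,\ B+a(s^{-1}+i)I\big).$$

This pair is monotone for $\operatorname{Re}s>0$, and $X(i)=(A,B)$. We have $\Delta(X(i+\varepsilon))=2a\varepsilon\det K+O(\varepsilon^2)$, so $F(X(i+\varepsilon))=E/(2a\varepsilon)+O(1)$. Exactly $r$ eigenvalues tend to $1$ as $\varepsilon\downarrow0$, and the others give a bounded contribution to $F$. Hence one of these $r$ eigenvalues satisfies

$$|1-\zeta|\le\frac{4ra}{E}\,\varepsilon+o(\varepsilon)\le\frac{4n\gamma a}{1+\gamma^2m}\,\varepsilon+o(\varepsilon),$$

where we used (3.5). By Lemma 2.3,

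$$\max_{1/2\le s\le2}\rho(T(X(s)))\ge\exp\left(-\frac{12\,n\,\gamma a}{1+\gamma^2m}\right).$$

Now let $(A,B)$ tend to $(iaI,-iaI)$ through generic critical problems. Then $m\to a^2$ and $X(s)\to(asI,as^{-1}I)$ uniformly on $[1/2,2]$. This proves (3.6).

For the last assertion, take $a=2\delta$ and $a=L/2$. In both cases $as$ and $a/s$ lie in $[\delta,L]$. For one of these two values,

$$\frac{\gamma a}{1+\gamma^2a^2}\le\min\left\{2\gamma\delta,\frac2{\gamma L}\right\}\le2\sqrt{\delta/L}.\qquad\square$$

*Example 1* Let $n=\lceil\log_4(L/\delta)\rceil$, and consider the classical cycle of steps

$$x\mapsto J_{\gamma_jA}(I-\gamma_jB)J_{\gamma_jB}(I-\gamma_jA)x,\qquad\gamma_j^{-1}=2\delta\,4^{j-1},\quad j=1,\dots,n.$$

Every $a\in[\delta,L]$ satisfies $|1-\gamma_ja|/(1+\gamma_ja)\le1/3$ for some $j$. So the cycle has spectral radius at most $1/9$ on all scalar problems with coefficients in $[\delta,L]$. By Theorem 3.2, an admissible scheme with this property needs at least $\frac{\log9}{24}\sqrt{L/\delta}$ evaluations of each operator per iteration. This holds for any memory, even if the coefficients are tuned to $\delta$ and $L$.

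## 4 Application to equilibrium problems

The equilibrium problem $EP(f,C)$ asks for a point $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. Suppose that $C$ is closed and convex, $f(x,x)=0$, and $f(x,\cdot)$ is convex and differentiable. Then, as in [20], the problem takes the form $(P)$, where $A=N_C$ is the normal cone operator and $Bx=\nabla_2f(x,x)$. Every resolvent of $A$ is the projection $P_C$. A scheme designed for these problems need not be stable for other operators $A$, so Theorem 3.1 does not apply directly. We show that stability on equilibrium problems alone leads to the same comparison.

A *linear equilibrium problem* of size $(k,l)$ is a pair $X=(V,B)$, where $V\subset\mathbb C^{k+l}$ is a subspace of dimension $k$ and $B$ is a monotone matrix. It corresponds to $C=V$ and $f(x,y)=\operatorname{Re}\langle Bx,y-x\rangle$. Let $B_{11},B_{12},B_{21},B_{22}$ be the blocks of $B$ with respect to $V\oplus V^\perp$. Here $R_\gamma=Q_B(2P_V-I)$, and

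$$(I+\gamma B)(I-R_\gamma)=2\begin{pmatrix}\gamma B_{11}&0\\\gamma B_{21}&I\end{pmatrix},\qquad(I+\gamma B)(I+R_\gamma)=2\begin{pmatrix}I&\gamma B_{12}\\0&\gamma B_{22}\end{pmatrix}.$$

Hence (2.2) is replaced by

$$F_\gamma(X)=\gamma^{-1}\operatorname{tr}B_{11}^{-1}+\gamma\operatorname{tr}\big(B_{22}-B_{21}B_{11}^{-1}B_{12}\big). \tag{4.1}$$

Consider a scheme that uses $A$ only through projections. We call it *admissible for equilibrium problems* if

- $\rho(T(X))\le1$ for every linear equilibrium problem;
- $1$ is an eigenvalue of $T(X)$ for every such problem with $B_{11}$ singular;
- in each of the sizes $(1,0)$ and $(0,1)$, there is a problem for which $1$ is not an eigenvalue.

By the proof of Lemma 2.1, these conditions hold if the scheme solves every strongly monotone affine equilibrium problem on a finite dimensional subspace, with a limit state independent of the starting point.

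**Theorem 4.1** *Let a scheme be admissible for equilibrium problems, and let $n$ be the smaller of its number of projections and its number of evaluations involving $B$. Then there exist $\gamma>0$ and $0<\kappa\le n$ such that*

$$\tau(R_\gamma(X))\le\kappa\,\tau(T(X))$$

*for every linear equilibrium problem $X$.*

*Proof* We follow Sect. 3 and indicate all the changes. In size $(k,l)$ with $k\ge1$, we fix $V=\mathbb C^k\times\{0\}$. The variables are the entries of $B$, similarities are block diagonal, and $\Delta=\det B_{11}$.

A problem is critical if the kernel of $B_{11}$ is spanned by a unit vector $u\in V$. Then $u^*Bu=0$, so $B$ has the form (3.1) with $t=0$ and $b=Bu\in V^\perp$. Moreover $B_{11}=\operatorname{diag}(0,K)$ with $K$ invertible. When $b$ and $\bar b$ are treated as independent variables, we obtain all matrices $B$ for which the first row and the first column of $B_{11}$ vanish. So Lemma 3.1 holds.

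Adding problems of sizes $(1,0)$ and $(0,1)$ shows that the multiplicity $r_{k,l}\ge1$ of $\Delta$ in $\det(I-T)$ is nonincreasing in both indices. Hence it equals a constant $r$ when $k,l\ge\bar N$, for some $\bar N\ge1$, and (3.2) holds for such sizes.

The proof of Lemma 3.2 perturbs only $B$, and it is unchanged. When $n$ counts the projections, we conjugate $P_V$ instead of $A$. In Proposition 3.1, only $B'$ varies in Step 1, and $\Omega$ is the interval $0<m<\ell^2$. The vectors $u_1$ and $u_2$ lie in the feasible subspaces, so Steps 2 and 3 apply and give $E=\alpha+\beta m$.

By (4.1), the residue of $F_\gamma$ is again $\gamma^{-1}+\gamma m$, so Step 1 of Theorem 3.1 is unchanged. In Steps 2 and 3, $Q_A=2P_V-I$ is fixed and $\mathcal B$ is the single ball $\|Q_B\|<1$. The polynomial $\det(I-Q_BQ_A)$ is irreducible because $Q_A$ is invertible. This proves the inequality when $k,l\ge\bar N$.

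Finally, let $X$ have any size, and fix a problem $Y$ of size $(\bar N,\bar N)$ with $\tau(T(Y))<\infty$. We apply the inequality to the direct sum of $Y$ and $j$ copies of $X$, divide by $j$, and let $j\to\infty$. □

We end with two examples concerning the Glowinski–Le Tallec method. On a linear equilibrium problem, its iteration matrix is [20]

$$T=P_V(I-\lambda_1B)J_{\lambda_2B}\Big(P_V-\frac{\lambda_2}{\lambda_1}(I-P_V)\Big)(I-\lambda_1B). \tag{4.2}$$

*Example 2* Let $C=\mathbb R\times\{0\}$ and $B=\operatorname{diag}(\delta,L)$ with $0<\delta\le L$. The matrix (4.2) has spectral radius $(1-\lambda_1\delta)^2/(1+\lambda_2\delta)$. It tends to zero as $\lambda_2\to\infty$, in agreement with the effect observed in [20].

Now consider any scheme with memory $d$ that is admissible for equilibrium problems. The problem is the direct sum of two scalar problems, on which $\tau(R_\gamma)$ equals $1/(\gamma\delta)$ and $\gamma L$ by (4.1). One of these numbers is at least $\sqrt{L/\delta}$. So Theorem 4.1 and (2.1) give

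$$\rho(T)\ge1-2nd\sqrt{\delta/L}.$$

For given $n$ and $d$, no such scheme reproduces the gain from the long middle step when $L/\delta$ is large.

*Example 3* The rigidity of the residue also gives a test for instability. In size $(1,1)$, take

$$B=\begin{pmatrix}z&-b\\b&0\end{pmatrix},\qquad b>0,\quad m=b^2.$$

The two rightmost factors of (4.2) map $(1,0)^T$ to $(1-\lambda_1z,\lambda_2b)^T$. The resolvent maps this vector to

$$(1,0)^T-\frac{(\lambda_1+\lambda_2)z}{1+\lambda_2^2m}\,(1,-\lambda_2b)^T+O(z^2).$$

Applying the remaining factors, and noting that the second row of $T$ is zero, we obtain

$$\det(I-T)=\frac{2\lambda_1+\lambda_2-\lambda_1^2\lambda_2m}{1+\lambda_2^2m}\,z+O(z^2).$$

The method fixes every solution, and it satisfies the third admissibility condition by Example 2. So $r_{1,1}=1$, and we may take $\bar N=1$. For small $m$, the problem with $z=0$ is critical and generic, with

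$$E=\frac{2(1+\lambda_2^2m)}{2\lambda_1+\lambda_2-\lambda_1^2\lambda_2m}.$$

This function is not affine on any interval. By the version of Proposition 3.1 obtained above, stability fails on every class $\|B\|<\ell$. The inequality $\rho(T)>1$ persists when a small positive multiple of $I$ is added to $B$. Thus, for all $\lambda_1,\lambda_2,\ell>0$, the method diverges from some starting point on a strongly monotone linear equilibrium problem with $\|B\|<\ell$. The co-coercivity condition of [7,20] therefore cannot be replaced by a step size restriction involving only the Lipschitz constant.

## 5 Conclusion

We have shown that every admissible stationary splitting scheme has a single effective step size. The Peaceman–Rachford method with this step size has, per evaluation, a relaxation time no larger than that of the scheme on every linear monotone problem. The same comparison holds within the class of linear equilibrium problems. We have also shown that no admissible scheme, whatever its memory, attains the logarithmic complexity of cyclic step sizes on commuting problems. A method that is efficient at widely separated scales must therefore restrict the class of operators, as the Glowinski–Le Tallec method does, or leave the class of schemes considered here, for instance by adapting its coefficients to the iterates.

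Our proofs use stability on nonsymmetric problems. We do not know whether a similar comparison holds for schemes that converge only for subdifferentials, nor what its sharp form is for three or more operators.
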